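\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\eps}{\varepsilon}
\newcommand{\mypar}[1]{\smallskip\noindent\textbf{#1:}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\E}{\mathop{\mathbf{E}}}
\renewcommand{\Pr}{\mathop{\mathbf{Pr}}}
\newcommand{\View}{\mathsf{View}}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{definition}[lem]{Definition}

\begin{document}

\title{Encode, Shuffle, Analyze under Partial Compromise:\\ An Honest-Majority Threshold for Short Reports}
\author{Claude}
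\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
An honest shuffler turns short randomized reports into accurate histograms with strong central differential privacy. To limit the damage when a shuffler is not honest, Erlingsson et al.~\cite{esa} proposed spreading fragments of each report over several independent shufflers. Their guarantee for captured fragments is a local one. We ask when the full central guarantee can survive such a compromise while reports stay short.

We show that the dividing line is an honest majority of shufflers. Our setting has one round, a fixed number of shufflers that do not communicate, respondents who share only public randomness, and computationally unbounded attackers. Suppose half of the shufflers may be compromised. Then any $(\eps,\delta)$-private protocol that estimates a $k$-bin histogram with root mean square error $\alpha\ge1$, from $n\ge401k\alpha^2$ respondents who send $\ell$ bits each, has $(e^\eps+k\delta)\,\ell=\Omega(k/\alpha^2)$. This holds even if the shufflers are replaced by arbitrary servers. For polylogarithmic error, $\eps\ge1$ and $\delta=n^{-2}$, we match the bound up to $\polylog(n)$ factors when $\eps$ is constant or $k\ge n/\polylog(n)$.

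If only a minority may be compromised, plain shufflers can jointly emulate one honest shuffler. For messages of polylogarithmic length, the emulation has negligible statistical error and costs $n^{1-\Omega(1)}$ bits per respondent, and it remains private when half of the respondents collude. For any fixed number of compromised shufflers, the exponent tends to zero as shufflers are added.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider a software vendor that wants to know which web sites make its browser crash. Each user can report one site, hidden among a few random decoys, through an intermediary that strips identities and mixes the reports. Among millions of users, the decoys of the others conceal any one person's answer, and the counts are nearly as accurate as those of a trusted curator. This is the \emph{Encode, Shuffle, Analyze} (ESA) architecture~\cite{prochlo}, and its guarantees come from privacy amplification by shuffling~\cite{amplification,mixnets}.

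The guarantees depend on the intermediary. If it tells the vendor who sent what, a user is protected only by their own few decoys. The natural remedy is to use several intermediaries and to give each of them only part of every report.

\subsection{Partial Compromise, and Its Known Remedies}

Erlingsson et al.~\cite{esa} build this remedy into their attack model. It has $K$ shuffler instances working side by side, each of which is either honest or entirely under the attacker's control. For histograms they recommend one-hot encodings with a high local epsilon. These are accurate, and they are cheap because only the few nonzero positions are sent. They then use \emph{report fragmenting} to bound the local privacy loss from the fragments that an attacker captures.

This leaves open whether any loss is necessary. Ideally, fragments would keep both advantages of the one-hot encoding, and a partial compromise would reveal nothing at all.

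The known ways to survive a compromise each give something up. Additive secret sharing~\cite{prio,ikos} tolerates all but one intermediary, but it turns a sparse one-hot vector into a dense one. Cascades of shufflers~\cite{chaum,wang} need the intermediaries to pass data to each other. Distributed point functions~\cite{dpf,riposte} give short shares, but they need servers that expand and add those shares; with two servers they also need computational assumptions, which more servers can avoid~\cite{itdpf}. The universality theorem of Bitansky et al.~\cite{universal} shows that shuffling can compute any function securely, but it does not provide short reports for this problem.

On the negative side, Chen et al.~\cite{chen} show that secure aggregation of an \emph{exact} histogram over a large domain, with nothing else revealed, needs communication linear in the number of respondents. Differential privacy permits both noise and leakage, so that bound does not settle our question. The lower bounds for private protocols with colluding respondents or multiple servers in~\cite{cheuullman,cheuyan} concern sample complexity. They hold for any report length, and so cannot separate short reports from long ones.

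\subsection{Primitives and Proof Ideas}

Our lower bound is a tracing argument in the spirit of~\cite{tracing}. An accurate estimate must be correlated with individual inputs. If either half of the shufflers may be compromised, then either half of a report says little on its own. Most of the correlation must therefore disappear when one half of a single report is erased. But erasing $\ell$ bits should barely move an estimate of $k\gg\ell$ numbers. That last step is false in general, since one bit can choose between two distant estimates. We make it true by giving the estimator a weak Gaussian observation of its target, as in stochastic localization~\cite{localization}, and applying the I-MMSE identity~\cite{immse}.

Our protocol adds a third kind of fragment to the attribute and report fragments of~\cite{esa}. In \emph{address fragmenting}, an update to one secret table position becomes a collection of updates to other positions. The algebra comes from private information retrieval (PIR), used here for writing. We take interpolation from derivatives from Woodruff and Yekhanin~\cite{wy}, the use of few variables from PIR with preprocessing~\cite{bim,hr}, and the sharing of coefficients among replicated servers from~\cite{itdpf}. Hiding points of random curves among anonymous noise is due to Ishai et al.~\cite{ikos}. Composing two PIR schemes to get statistical security from a single honest shuffler, with inverse-polynomial error, is due to~\cite{iklm}.

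A shuffler publishes every message that it receives, so two further steps are needed. We mask the published tables using the sparse relations of a fast evaluation circuit, and we show that the published addresses leak only a negligible amount.

\subsection{Summary of Contributions}

All results are for the one-round, information-theoretic model of Section~\ref{sec:defs}, with $K$ fixed. They are asymptotic, and we make no claim of practical efficiency.

\begin{enumerate}
\item[\S\ref{sec:lower}] We prove a tradeoff between privacy, accuracy and report length that applies to every fragmenting scheme when half of the instances may be compromised. We give a protocol that nearly attains it at polylogarithmic error, for constant $\eps\ge1$ or near-linear domain size.

\item[\S\ref{sec:upper}] We construct a \emph{shuffler combiner} with sublinear cost for every honest majority. With three instances of which one may be compromised, the cost for short messages is $O(n^{0.93})$. With more instances the exponent can be made arbitrarily small.

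\item[\S\ref{sec:threshold}] We characterize the trust assumptions under which an honest shuffler, or its histogram accuracy on near-linear domains, is available at cost $n^{1-\Omega(1)}$. The condition is that no two sets of instances that might be compromised together cover all instances.
\end{enumerate}

\section{Definitions and Assumptions}
\label{sec:defs}

We write $[n]=\{1,\dots,n\}$, $e_v$ for a one-hot vector, and $\|\cdot\|$ for the Euclidean norm. Distances between distributions are in total variation.

\subsection{Protocols and Attack Model}

A \emph{protocol} has $n$ respondents, $K$ shuffler instances and an analyzer. Respondent $i$ uses its input $x_i$, its own private coins, and public coins $R$ to prepare messages for each instance. Each instance outputs the multiset of messages that it receives. The analyzer computes its answer from $R$ and these outputs. There is no other communication. The \emph{cost} is $\ell\ge1$ if everything that a respondent sends can always be encoded in $\ell$ bits.

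As in~\cite{esa}, an instance is either honest or fully compromised. A \emph{compromise structure} $\calT$ is a nonempty family of proper subsets of $[K]$, closed under taking subsets. It lists the sets of instances that might collude with the analyzer. We call $\calT$ \emph{covering} if $T_1\cup T_2=[K]$ for some $T_1,T_2\in\calT$. The non-covering structures are the $Q^{(2)}$ structures of Hirt and Maurer~\cite{hm}. The structure of all sets of at most $t<K$ instances is covering exactly when $2t\ge K$.

Let $T\in\calT$, and let $\calH$ be the set of honest respondents. The attacker's view $\View_{T,\calH}$ consists of
\begin{itemize}
\item the public coins;
\item the messages sent from $\calH$ to instances in $T$, labeled by sender;
\item for each instance outside $T$, the multiset of messages that it receives from $\calH$.
\end{itemize}
Messages of colluding respondents are omitted, since adding them is post-processing~\cite{bcjm}. In our protocols the number and length of a respondent's messages to each instance are fixed, so traffic volume reveals nothing. Accuracy is required only when everyone follows the protocol.

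\subsection{Privacy, Accuracy and Combiners}

Distributions $P,Q$ are \emph{$(\eps,\delta)$-close} if $P(S)\le e^\eps Q(S)+\delta$ and $Q(S)\le e^\eps P(S)+\delta$ for every event $S$.

\begin{definition}[Privacy under compromise]
A protocol is \emph{$(\eps,\delta)$-private under $\calT$} if, for every $T\in\calT$, replacing one input leads to $(\eps,\delta)$-close distributions of $\View_{T,[n]}$.
\end{definition}

For inputs in $[k]$, the histogram is the count vector $H=\sum_ie_{x_i}$. A protocol has \emph{RMSE at most $\alpha$} if its output satisfies $\E\|\hat H-H\|^2\le k\alpha^2$ on every dataset.

The next definition follows the notion of a robust combiner in cryptography~\cite{combiners}.

\begin{definition}[Shuffler combiner]
A protocol with inputs in $\{0,1\}^L$ is a \emph{combiner for $\calT$ with error $\zeta$} if the following hold on every dataset.
\begin{enumerate}
\item The analyzer outputs the multiset of inputs with probability at least $1-\zeta$.
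\item For each $T\in\calT$, $\View_{T,[n]}$ is within $\zeta$ of a distribution that depends on the inputs only through their multiset.
\end{enumerate}
\end{definition}

We call either guarantee \emph{robust} if it holds for $\View_{T,\calH}$ whenever $|\calH|\ge n/2$. For a combiner, the multiset in the second condition is then that of the honest inputs. Our lower bounds do not assume robustness.

We use the binomial mechanism in the form stated in~\cite[Lemma 2.4]{bcjm}.

\begin{lem}
\label{lem:binomial}
Let $\eps>0$, $\delta\in(0,1)$ and $p\le1/2$. If $Np\ge10\big(\frac{e^\eps+1}{e^\eps-1}\big)^2\ln\frac2\delta$, then $\mathrm{Bin}(N,p)$ and $1+\mathrm{Bin}(N,p)$ are $(\eps,\delta)$-close.
\end{lem}

\subsection{Fragments of Values}

Our protocols fill in a table whose \emph{cells} hold elements of a finite field $\F$. To \emph{write} $y\in\F$ to cell $u$ through a \emph{committee} $C\subseteq[K]$, a respondent splits $y$ into uniformly random additive shares, one for each instance in $C$. It splits each share again into $d$ uniformly random additive pieces, and sends each piece $z$ to that instance as a message $(u,z)$. The analyzer obtains the \emph{table} by adding up the pieces for each cell.

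The \emph{exposed pattern} is the view with all pieces blanked out. It shows the sender and cell of each message to a compromised instance, and the number of messages per cell at each honest instance. The next lemma extends the split-and-mix analysis of~\cite{ikos}; the proof is in Appendix~\ref{app:defs}.

\begin{lem}[Hiding values]
\label{lem:values}
Fix $T$ and a list of $N$ honest writes. Suppose that no write has its committee contained in $T$, and that every cell written to receives at least one write through $[K]$. Then the view is within $KN\sqrt{2|\F|/2^d}$ of a distribution that depends only on the exposed pattern and the table of these writes.
\end{lem}

\section{Histograms without an Honest Majority}
\label{sec:lower}

The lower bounds in this section hold even if each instance may output an arbitrary randomized function of the public coins and its sender-labeled messages. In particular, they cover instances that output aggregate summaries. Proofs are in Appendix~\ref{app:lower}.

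\begin{thm}[Privacy/communication tradeoff]
\label{thm:lower}
Let $\calT$ be covering, $k\ge2$, $\alpha\ge1$ and $n\ge401k\alpha^2$. If a protocol of cost $\ell$ is $(\eps,\delta)$-private under $\calT$ and estimates histograms over $[k]$ with RMSE at most $\alpha$, then
\[
(e^\eps+k\delta)\,\ell\ \ge\ 10^{-9}\,\frac{k}{\alpha^2}.
\]
\end{thm}

Take $\delta\le1/k$ and polylogarithmic $\alpha$. For constant $\eps$, the theorem says that a report must be about as long as the dense one-hot vector. For polylogarithmic $\ell$ and $k\ge n/\polylog(n)$, it says that $\eps\ge\ln n-O(\log\log n)$. This is roughly the local epsilon that accurate one-hot reports have before any report fragmenting. No design of short fragments can do substantially better against half of the instances.

For large domains, short reports force polynomial error.

\begin{cor}
\label{cor:large}
Let $\calT$ be covering, $k\ge n$ and $\alpha\ge1$. If a protocol of cost $\ell$ is $(\eps,\delta)$-private under $\calT$ and estimates every count with mean squared error at most $\alpha^2$, then $(e^\eps+n\delta)\,\ell\,\alpha^4=\Omega(n)$.
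\end{cor}

\mypar{A matching protocol} Algorithm~\ref{alg:blocks} uses randomized response to choose a block of the domain, and dense secret sharing inside that block.

\begin{algorithm}[t]
\caption{Block reporting; respondent-side.}
\label{alg:blocks}
\begin{algorithmic}[1]
\REQUIRE Input $x\in[k]$, a partition of $[k]$ into $g$ blocks of size at most $\lceil k/g\rceil$, $p=k/(2n)$, integer $\lambda$. All writes go through $[K]$.
\STATE With probability $1-p$, let $y=e_x$ and select the block of $x$. Otherwise let $y=0$ and select a uniform block.
\STATE Write $y_v$ to each cell $v$ of the selected block. Pad to $\lceil k/g\rceil$ writes by writing zeros to its first cell.
\STATE Repeat $\lambda$ times: write a fresh $\mathrm{Bernoulli}(p)$ value to a uniform cell of $[k]$.
\end{algorithmic}
\end{algorithm}

\begin{thm}[Utility/privacy tradeoff]
\label{thm:blocks}
Fix $K$ and any compromise structure $\calT$. Let $2\le k\le n$, $\eps\ge1$ and $\delta\in(0,1/2)$. With suitable parameters, Algorithm~\ref{alg:blocks} is robustly $(\eps,\delta)$-private under $\calT$, has RMSE $O(\sqrt{\log(n/\delta)})$, and has cost
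\[
\min\{k,\ 1+ne^{-\eps}\}\cdot\polylog(n/\delta).
\]
\end{thm}

\mypar{Exact emulation} For combiners, a counting argument gives a sharper bound than Theorem~\ref{thm:lower}. It is the counterpart, in this model, of the bound of Chen et al.~\cite{chen}.

\begin{prop}
\label{prop:exact}
If $\calT$ is covering and $n\ge2$, every combiner for $\calT$ with error at most $1/(12n)$ has cost at least $\log_2\binom{n+2^L-1}{n}-1$.
\end{prop}

\section{Combiners via Address Fragmenting}
\label{sec:upper}

A committee with one honest member hides the values written through it. A committee with only honest members can also hide the cells. Our construction needs every committee to do the former, and some to do the latter.

\begin{definition}
For $1\le\tau<s$, an \emph{$(s,\tau)$-committee system} for $\calT$ is a list $C_1,\dots,C_s\subseteq[K]$ such that each $T\in\calT$ contains none of the committees and intersects at most $\tau$ of them.
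\end{definition}

Every non-covering $\calT$ has such a system with $\tau=s-1$. Take the complements of its maximal sets, repeating one if there is only one. If at most $t\ge1$ instances are compromised and $K\ge(t+1)^2$, we can instead take $s=\lfloor K/(t+1)\rfloor$ disjoint committees of size $t+1$, with $\tau=t$.

\begin{thm}[Sublinear combiner]
\label{thm:combiner}
Fix $K$, a structure $\calT$ with an $(s,\tau)$-committee system, and $\eta>0$. Let
\[
\theta=\min\left\{1-\frac{(1-\tau/s)^2}{2\ln(2s)},\ \frac{1+\ln(\tau+1)}{\ln s}\right\}<1.
\]
For all $n\ge2$ and $L,\sigma\ge1$, there is a robust combiner for $\calT$ with error $2^{-\sigma}$ and cost $n^{\theta+\eta}\,\poly(L,\sigma,\log n)$. For $K=3$ with at most one compromised instance, $\theta$ may be replaced by $\log_4(65/18)<0.93$.
\end{thm}

The polynomial depends on the fixed parameters. For fixed $t$, the second expression gives $\theta=O(1/\log K)$.

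The core of the combiner is a protocol for \emph{sparse sums}. Respondent $i$ holds an address $a_i\in[n]$ and a bit $\beta_i$, and the analyzer should learn only $\sum_i\beta_ie_{a_i}$ modulo $2$. We describe this protocol now, with a security parameter $\kappa$ and an integer constant $b\ge1$. The proofs, and the reduction from multisets to sparse sums, are in Appendix~\ref{app:upper}.

\mypar{Encoding addresses} Let $q$ be the power of two with $s<q\le2s$. Let $r$ be least with $q^r\ge2n$, and put $D=r(q-1)/2$. Set
\[
h=\lceil q^{r/b}\rceil,\qquad c=\kappa bh,
\]
and let $\F$ be the smallest extension of $\F_q$ with $|\F|>c$.

Let $\calP$ be the space of $r$-variate polynomials over $\F$ with individual degrees below $q$ and total degree at most $D$. Replacing each exponent $j$ by $q-1-j$ shows that $\dim\calP\ge q^r/2\ge n$. No nonzero $f\in\calP$ vanishes on all of $\F_q^r$, so the evaluations $\ev_p\colon f\mapsto f(p)$, for $p\in\F_q^r$, span the dual space $\calP^*$. Fix points $o_1,\dots,o_n\in\F_q^r$ whose evaluations are linearly independent. Since $\F$ has characteristic two, knowing the sparse sum is the same as knowing
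\[
S=\sum_i\beta_i\,\ev_{o_{a_i}}\in\calP^*.
\]

\mypar{Fragmenting across committees} Let $\partial_{\iota,p}\in\calP^*$ map $f$ to the coefficient of $Y^\iota$ in $f(p+Y)$. Put
\begin{align*}
w&=\lfloor\tau D/s\rfloor,\\
\calJ&=\{\iota\in\{0,\dots,q-1\}^r:\ \iota_1+\dots+\iota_r\le w\}.
\end{align*}
Fix distinct nonzero $\lambda_1,\dots,\lambda_s\in\F_q$.

\begin{lem}
\label{lem:hermite}
Let $\gamma$ be a polynomial curve in $\F_q^r$ of degree at most $\tau$, and let $p_j=\gamma(\lambda_j)$. There are coefficients $y_{j,\iota}\in\F$, computable from $\gamma$, such that
\begin{equation}
\label{eq:outer}
\ev_{\gamma(0)}=\sum_{j=1}^s\sum_{\iota\in\calJ}y_{j,\iota}\,\partial_{\iota,p_j}.
\end{equation}
Moreover, $|\calJ|=O(n^\theta)$, with $\theta$ as in Theorem~\ref{thm:combiner}.
\end{lem}

Committee $C_j$ will carry the terms at $p_j$. If $\gamma$ is uniform subject to its value at zero, any $\tau$ of the $p_j$ are independent and uniform.

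\mypar{Fragmenting within a committee} Even an honest committee reveals how often each cell is written to. We therefore fragment each $p_j$ again.

Fix a set $Q\subseteq\F$ of size $h$ and an injection $p\mapsto\bar p$ from $\F_q^r$ to $Q^b$. For $\iota\in\calJ$, let $E_\iota\colon\F^b\to\calP^*$ be the polynomial map with individual degrees below $h$ that equals $\partial_{\iota,p}$ at each $\bar p$ and is zero on the rest of $Q^b$. Fix distinct nonzero $\mu_1,\dots,\mu_c\in\F$, with Lagrange weights $\omega_1,\dots,\omega_c$ for interpolation at zero. If $\psi$ is a curve in $\F^b$ of degree at most $\kappa$ with $\psi(0)=\bar p$, then $E_\iota\circ\psi$ has degree below $c$. Hence
\begin{equation}
\label{eq:inner}
\partial_{\iota,p}=\sum_{l=1}^c\omega_l\,E_\iota(\psi(\mu_l)).
\end{equation}
For uniform such $\psi$, any $\kappa$ of the points $\psi(\mu_l)$ are independent and uniform. Enough chaff then hides all $c$ of them.

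\begin{lem}[Hiding addresses]
\label{lem:addresses}
Let $z_1,\dots,z_c$ be random elements of a finite set $\Omega$, any $\kappa$ of which are independent and uniform. Add a fixed number, at least $4c^3|\Omega|$, of fresh uniform elements. The resulting multiset is within $2^{-\kappa}$ of a multiset of equally many independent uniform elements.
\end{lem}

\mypar{Masking the table} We will use a set $U$ of cells, in which cell $u$ stands for a functional $\phi_u\in\calP^*$. The analyzer decodes a table $y\in\F^U$ as
\[
\Phi(y)=\sum_{u\in U}y_u\phi_u.
\]
The table holds more information than its decoding. To erase the excess, the respondents jointly add a uniform element of $\ker\Phi$. Such an element is dense, so it has to be assembled from sparse contributions. We make this possible by adding a cell for every intermediate value of a circuit that computes the functionals $E_\iota(z)$.

\begin{lem}[Sparse relations]
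\label{lem:layout}
There is a set $U$ of at most $q^r+|\calJ|(rq^r+b|\F|^b)$ cells with the following properties.
\begin{enumerate}
\item For each $\iota\in\calJ$ and $z\in\F^b$ there is a cell $(\iota,z)$ with $\phi_{(\iota,z)}=E_\iota(z)$.
\item The kernel of $\Phi$ is spanned by vectors $(\chi_u)_{u\in U}$, where $\chi_u$ is supported on $u$ and at most $\max\{q,h\}$ other cells.
\end{enumerate}
\end{lem}

To \emph{mask} $u$, a respondent draws a uniform $\rho\in\F$ and writes the entries of $\rho\chi_u$ through $[K]$. It writes to $u$ and to every cell in the support of $\chi_u$, and pads to $1+\max\{q,h\}$ writes by writing zeros to $u$. Algorithm~\ref{alg:address} combines these steps.

\begin{algorithm}[t]
\caption{Address fragmenting; respondent-side.}
\label{alg:address}
\begin{algorithmic}[1]
\REQUIRE Address $a\in[n]$, bit $\beta$.
\STATE Draw a uniform curve $\gamma$ of degree at most $\tau$ with $\gamma(0)=o_a$. Compute $p_j$ and $y_{j,\iota}$ as in~\eqref{eq:outer}.
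\FOR{$j\in[s]$ and $\iota\in\calJ$}
\STATE Draw a fresh uniform curve $\psi$ of degree at most $\kappa$ with $\psi(0)=\bar p_j$.
\STATE For each $l\in[c]$, write $\beta y_{j,\iota}\omega_l$ to cell $(\iota,\psi(\mu_l))$ through $C_j$.
\STATE Repeat $\lceil8c^3|\F|^b/n\rceil$ times: write $0$ to cell $(\iota,z)$ through $C_j$, for a fresh uniform $z\in\F^b$.
\ENDFOR
\STATE Repeat $\lceil2|U|(\kappa+\ln|U|)/n\rceil$ times: mask a fresh uniform cell of $U$.
\end{algorithmic}
\end{algorithm}

\begin{thm}[Sparse sums]
\label{thm:sparse}
For a suitable $d=O(\kappa+\log n)$, Algorithm~\ref{alg:address} satisfies the following.
\begin{enumerate}
\item \textbf{Utility guarantee:} The table always decodes to $S$.
\item \textbf{Privacy guarantee:} For $T\in\calT$ and $|\calH|\ge n/2$, $\View_{T,\calH}$ is within $O(n^22^{-\kappa})$ of a distribution that depends on the inputs only through the sparse sum over $\calH$.
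\item \textbf{Communication:} The cost is $n^{\theta+3/b}\poly(\kappa,\log n)$.
\end{enumerate}
\end{thm}

\section{The Threshold for Short Reports}
\label{sec:threshold}

A combiner can replace the shuffler in any protocol with $m$ messages per respondent, by letting each respondent act as $m$ participants. An $(\eps,\delta)$ guarantee for one honest shuffler then becomes $(\eps,\delta+(1+e^\eps)2^{-\sigma})$-privacy under $\calT$. Together with Section~\ref{sec:lower}, this gives the following characterization (proof in Appendix~\ref{app:threshold}).

\begin{thm}[Threshold]
\label{thm:threshold}
Fix $K$ and a compromise structure $\calT$. Consider two tasks as $n\to\infty$:
\begin{enumerate}
\item a combiner for $\calT$ with $L=\lceil\log_2n\rceil$ and error $n^{-2}$;
\item a histogram over $k=\lfloor n/\ln^2n\rfloor$ values with RMSE $O(\sqrt{\log n})$ that is $(1,n^{-2})$-private under $\calT$.
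\end{enumerate}
If $\calT$ is covering, the optimal cost of each task is $n$ up to polylogarithmic factors. Otherwise both can be solved at cost $n^{1-\Omega(1)}$. In particular, when any $t<K$ instances may be compromised, cost $n^{1-\Omega(1)}$ is possible exactly when $2t<K$.
\end{thm}

\section{Conclusions}

In the model studied here, whether parallel shufflers can keep the benefits of sparse one-hot reports through a compromise depends on how many of them are trusted. If half may fail, accurate histograms need reports of nearly dense length or a large privacy loss. If a majority is honest, a compromise need reveal nothing further, and reports can be polynomially shorter than the number of respondents.

Two quantitative questions remain open. We do not know the optimal dependence on the error in Corollary~\ref{cor:large}. We also do not know the best exponent with an honest majority, even for three instances. In addition, our protocols protect privacy but not integrity: a lost or altered fragment can spoil the output.

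\appendix

\subsection{Missing Details from Section~\ref{sec:defs}}
\label{app:defs}

\begin{proof}[Proof of Lemma~\ref{lem:values}]
Put $\zeta=\sqrt{2|\F|/2^d}$. First consider two shares $y,y'$, with their $2d$ pieces listed in random order. Relative to a uniform $z\in\F^{2d}$ with sum $y+y'$, the list has density
\[
|\F|\cdot\Pr_I\Big[\textstyle\sum_{l\in I}z_l=y\Big],
\]
where $I$ is a uniform $d$-subset of $[2d]$. If a second $d$-subset $I'$ is neither $I$ nor its complement, then the indicators of $I$, $I'$ and $[2d]$ are linearly independent. Both subset sums then equal $y$ with probability $|\F|^{-2}$. In the other two cases this probability is at most $|\F|^{-1}$. The density therefore has second moment at most $1+2|\F|/\binom{2d}d\le1+\zeta^2$, and the list is within $\zeta/2$ of $z$.

It follows that transferring any amount between two shares, for the same cell at the same honest instance, changes that instance's output by at most $\zeta$. Any two vectors of $j$ shares with the same total are linked by $j-1$ transfers. Averaging over one of the vectors, the output for that cell is within $j\zeta$ of a multiset of $jd$ uniform pieces with the same total. We make this replacement for all honest instances and cells, at a total cost of at most $KN\zeta$.

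Now fix a cell that is written to. Every committee has a member outside $T$, so the pieces sent to $T$ are independent and uniform. Given these pieces, the write through $[K]$ makes the totals at the honest instances uniform subject to their sum. After the replacement, all pieces for the cell are thus uniform subject to adding up to its table entry. Different cells are independent. This distribution depends only on the exposed pattern and the table.
\end{proof}

\subsection{Missing Details from Section~\ref{sec:lower}}
\label{app:lower}

For the lower bounds, fix $T_1,T_2\in\calT$ that cover $[K]$. Let $A_i$ be what respondent $i$ sends to $T_1$, and let $B_i$ be what it sends to the other instances. Let $G$ be the outputs of those other instances. Write
\[
W=\View_{T_1,[n]}=(R,A_1,\dots,A_n,G),
\]
and let $W_{-i}$ be $W$ without $A_i$. The analyzer's output is a randomized function of $W$. The pair $(R,B_i)$ is a function of $\View_{T_2,[n]}$.

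\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\Gamma=e^\eps+k\delta$, $\nu=\sqrt{\lceil400\alpha^2\rceil}$ and $m=k\nu^2\le n$. Give the first $m$ respondents independent uniform inputs in $[k]$, and give the rest fixed inputs. Sums over $i$ run over $[m]$. Let $\mathbf u$ be the uniform probability vector on $[k]$, and define
\[
\bar H=\sum_i(e_{x_i}-\mathbf u),\qquad \xi=\mathrm{clip}(\bar H/\nu),
\]
where each coordinate is clipped to $[-1,1]$. Changing one input moves $\xi$ by at most $\sqrt2/\nu$.

\mypar{What privacy gives} Suppose $x$ is uniform on $[k]$ and the laws of $Y$ given different values of $x$ are $(\eps,\delta)$-close. Comparing each with the law given $x=1$ shows that any guess of $x$ from $Y$ succeeds with probability at most $e^\eps/k+\delta$. The posterior $\pi$ of $x$ given $Y$ therefore satisfies
\begin{equation}
\label{eq:collision}
\E\|\pi\|^2\le\E\max_v\pi(v)\le\Gamma/k.
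\end{equation}
This applies to $\pi_i=\E[e_{x_i}\mid R,B_i]$. It also applies to the posterior of $x_i$ given $(W,x_{-i})$.

\mypar{A stable estimator} Let $N$ be an independent standard Gaussian vector in $\mathbb R^k$. For $\rho\ge0$, put $Z_\rho=\sqrt\rho\,\xi+N$ and
\[
F=\E[\xi\mid W,Z_\rho],\qquad F_i=\E[\xi\mid W_{-i},Z_\rho].
\]
Both lie in $[-1,1]^k$. The I-MMSE identity~\cite{immse} states that, for bounded $\xi$ and information in nats,
\[
\frac{d}{d\rho}I(\xi;Z_\rho)=\frac12\E\big\|\xi-\E[\xi\mid Z_\rho]\big\|^2.
\]
Apply it conditionally on $W_{-i}$ and on $W$, and subtract. By orthogonality, the two mean squared errors differ by $\E\|F-F_i\|^2$. With $\rho_0=1/800$ we get
\begin{align*}
\frac12\int_0^{\rho_0}&\E\|F-F_i\|^2\,d\rho\\
&=I(\xi;Z_{\rho_0}\mid W_{-i})-I(\xi;Z_{\rho_0}\mid W)\\
&=I(A_i;Z_{\rho_0}\mid W_{-i})\le\ell\ln2.
\end{align*}
The second equality holds because $Z_{\rho_0}$ is independent of $W$ given $\xi$. We can therefore fix $\rho\le\rho_0$ such that
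\begin{equation}
\label{eq:stable}
\sum_i\E\|F-F_i\|^2\le1600\,m\ell.
\end{equation}
Write $Z=Z_\rho$.

\mypar{The estimator is correlated with the data} Let $X$ be a coordinate of $\bar H/\nu$. The moments of the binomial distribution give $\E X^2=1-1/k\in[1/2,1]$ and
\[
\E X^4\le3(\E X^2)^2+\nu^{-2}\E X^2\le4\E X^2.
\]
Every real $x$ satisfies $\min\{x^2,|x|\}\ge x^2-\frac4{27}x^4$. Hence $\E[X\,\mathrm{clip}(X)]\ge11/54$, and $\E\langle\xi,\bar H\rangle\ge k\nu/5$.

Centering, scaling and clipping the analyzer's output gives an estimate of $\xi$ with mean squared error at most $k\alpha^2/\nu^2$. The conditional mean $F$ is at least as accurate. Since $\E\|\bar H\|^2\le k\nu^2$ and $\alpha\le\nu/20$, Cauchy--Schwarz gives
\begin{equation}
\label{eq:signal}
\E\langle F,\bar H\rangle\ge k\nu/5-k\alpha\ge3k\nu/20.
\end{equation}

\mypar{Bounding the correlation} Write $\E\langle F,\bar H\rangle=S_1+S_2+S_3$, where
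\begin{align*}
S_1&=\E\Big\langle F,\sum_i(\pi_i-\mathbf u)\Big\rangle,\\
S_2&=\sum_i\E\langle F_i,\ e_{x_i}-\pi_i\rangle,\\
S_3&=\sum_i\E\langle F-F_i,\ e_{x_i}-\pi_i\rangle.
\end{align*}

Given $R$, the vectors $\pi_i-\mathbf u$ are independent with mean zero. Using $\|F\|\le\sqrt k$ and~\eqref{eq:collision},
\[
S_1\le\sqrt k\,\sqrt{m\Gamma/k}=\nu\sqrt{k\Gamma}.
\]

For $S_2$, condition on $R$, $B_i$, $G$, and the inputs and messages of all respondents other than $i$. This fixes $W_{-i}$. It leaves $x_i$ with law $\pi_i$, because $G$ depends on respondent $i$ only through $B_i$. Now $F_i=f(Z)$ for a fixed function $f$ with values in $[-1,1]^k$. Let $Z^v$ denote $Z$ with $x_i$ replaced by $v$, and let $x'$ be a conditionally independent draw from $\pi_i$. The conditional expectation of the $i$th term is
\[
\E\big[f(Z^{x_i})_{x_i}-f(Z^{x_i})_{x'}\big]=\E\big[f(Z^{x_i})_{x_i}-f(Z^{x'})_{x_i}\big],
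\]
by exchanging $x_i$ and $x'$ in the second summand. The $Z^v$ are Gaussians with identity covariance, and their means are within $\sqrt{2\rho}/\nu$ of each other. By Pinsker's inequality, the displayed quantity is at most $\sqrt{2\rho}/\nu\le1/(20\nu)$. Thus
\[
S_2\le m/(20\nu)=k\nu/20.
\]

For $S_3$, we first check that $Z$ adds little information about $x_i$. Condition on $(W,x_{-i})$, and let $\pi$ be the posterior of $x_i$. Let $\varphi_v$ be the density of $Z^v$, and put $\bar\varphi=\sum_v\pi(v)\varphi_v$. After observing $Z$, the expected squared norm of the posterior is
\begin{align*}
\sum_v\pi(v)^2\int\frac{\varphi_v^2}{\bar\varphi}
&\le\sum_{v,v'}\pi(v)^2\pi(v')\int\frac{\varphi_v^2}{\varphi_{v'}}\\
&\le e^{2\rho/\nu^2}\|\pi\|^2\le2\|\pi\|^2.
\end{align*}
Here we used the convexity of $1/x$, and the fact that $\int\varphi_v^2/\varphi_{v'}$ is the exponential of the squared distance between the means. By Jensen's inequality and~\eqref{eq:collision}, the vector $\pi_i'=\E[e_{x_i}\mid W,Z]$ satisfies $\E\|\pi_i'\|^2\le2\Gamma/k$. Hence $\E\|\pi_i'-\pi_i\|^2\le9\Gamma/k$.

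Since $F-F_i$ is a function of $(W,Z)$, we may replace $e_{x_i}$ by $\pi_i'$ in $S_3$. Cauchy--Schwarz and~\eqref{eq:stable} then give
\[
S_3\le\sqrt{1600\,m\ell}\,\sqrt{9m\Gamma/k}=120\,\nu^2\sqrt{k\Gamma\ell}.
\]

Combining the three bounds with~\eqref{eq:signal}, and using $\ell,\nu\ge1$, we obtain $k\nu/10\le121\nu^2\sqrt{k\Gamma\ell}$. So $\Gamma\ell\ge k/(1210\nu)^2$. The theorem follows from $\nu^2\le401\alpha^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:large}]
The claim is trivial if $n<802\alpha^2$. Otherwise restrict the inputs and the output to $\lfloor n/(401\alpha^2)\rfloor\ge2$ values, and apply Theorem~\ref{thm:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blocks}]
Take
\[
g=\max\big\{1,\min\{k,\lfloor pe^{\eps-1}\rfloor\}\big\},
\]
and take $\lambda=\Theta(\log(n/\delta))$ with a large enough constant. Let $\F$ be a prime field with $n(\lambda+1)<|\F|\le2n(\lambda+1)$, so that no sum wraps around. We will use $d=O(\log(n/\delta))$. The cost bound then follows from $\lceil k/g\rceil=O(\min\{k,1+ne^{-\eps}\})$.

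\mypar{Utility guarantee} The table $Y$ has mean $(1-p)H+(\lambda/2)\mathbf1$. It is a sum of $n(\lambda+1)$ independent vectors, each with total variance at most $p$. The estimate $(Y-(\lambda/2)\mathbf1)/(1-p)$ is therefore unbiased, with total variance at most $4np(\lambda+1)=2k(\lambda+1)$.

\mypar{Privacy guarantee} Consider an ideal view that consists of each honest respondent's selected block, the cells of its noise writes, and the honest table. By Lemma~\ref{lem:values}, the real view is within $\zeta$ of a post-processing of the ideal view. The choice of $d$ can make $\zeta$ any fixed inverse polynomial in $n/\delta$.

By a Chernoff bound, except with probability $ke^{-\lambda/16}\le\delta/4$, every cell receives at least $\lambda n/(4k)$ honest noise writes. Condition on such a choice of cells, and on the first step of all honest respondents except the one whose input changes. The cells now carry independent binomial noise with mean at least $\lambda/8$. Any two possible vectors $y$ of the remaining respondent differ by one in at most two coordinates. By Lemma~\ref{lem:binomial} and basic composition, they give $(1,\delta/4)$-close tables. The same then holds for any two mixtures of such vectors.

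If $g=1$, the selected block is constant. Otherwise each block is selected with probability between $p/g$ and $1$, whatever the input. Summing over the selected block shows that the ideal view is $(\eps_0,\delta/2)$-private, where $\eps_0=1$ if $g=1$ and $\eps_0=1+\ln(g/p)$ otherwise. In both cases $\eps_0\le\eps$ and $e^{\eps_0}\le2en$. Choosing $d$ so that $(1+e^{\eps_0})\zeta\le\delta/2$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Let $\zeta$ be the error. Permuting the inputs changes the view of $T_1$, or of $T_2$, by at most $2\zeta$. Swapping the inputs of respondents $1$ and $2$ shows that the laws of $(R,B_1)$ for any two values of $x_1$ are within $2\zeta$. Now $W_{-1}$ can be generated from $(R,B_1)$ and the other inputs. So changing $x_1$ also changes $W_{-1}$ by at most $2\zeta$.

Any two datasets are linked by $n$ changes of $x_1$ and $n+1$ permutations. Their laws of $W_{-1}$ are thus within $(4n+2)\zeta$.

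Given $W_{-1}$, draw coins for the analyzer and the instances in $T_1$. List the analyzer's outputs over the at most $2^\ell$ possible values of $A_1$. The list contains the true multiset with probability at least $1-\zeta$. By the previous paragraph, on one fixed dataset it contains each possible multiset with probability at least $1-(4n+3)\zeta\ge1/2$. Summing over multisets gives $2^\ell\ge\frac12\binom{n+2^L-1}n$.
\end{proof}

\subsection{Missing Details from Section~\ref{sec:upper}}
\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:hermite}]
For $f\in\calP$, the polynomial $f(\gamma(X))$ has degree at most $\tau D<s(w+1)$. By the Chinese remainder theorem, its value at zero is a linear function of its residues modulo $(X-\lambda_j)^{w+1}$, for $j\in[s]$. Expand
\[
f(\gamma(X))=\sum_\iota\partial_{\iota,p_j}(f)\,(\gamma(X)-p_j)^\iota.
\]
Terms with some $\iota_l\ge q$ are zero. Terms with $\iota_1+\dots+\iota_r>w$ are divisible by $(X-\lambda_j)^{w+1}$. So the $j$th residue is a linear function of $(\partial_{\iota,p_j}(f))_{\iota\in\calJ}$, which proves~\eqref{eq:outer}.

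A sum of $r$ independent uniform elements of $\{0,\dots,q-1\}$ has mean $D$. Hoeffding's inequality gives
\[
|\calJ|\le q^r\exp\big(-r(1-\tau/s)^2/2\big).
\]
Also $w\le\tau r$, because $q\le2s$. Hence
\[
|\calJ|\le\binom{r+\tau r}r\le(e(\tau+1))^r.
\]
Since $s<q\le2s$ and $q^r\le2qn$, these bounds give $|\calJ|\le q^{r\theta}=O(n^\theta)$.

For three instances with one compromised, use the three pairs as committees. Then $s=3$, $\tau=2$, $q=4$ and $w=r$. For $z\in(0,1]$ we have $|\calJ|\le z^{-r}(1+z+z^2+z^3)^r$, and $z=2/3$ gives $|\calJ|\le(65/18)^r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:addresses}]
Put $m=4c^2|\Omega|$. It suffices to treat exactly $cm$ added elements, since adding more is post-processing. Let $P_z$ be the law of the histogram of $z$ together with $m$ uniform elements. Let $P$ be the law of the histogram of $m+1$ uniform elements, and put $\Delta_z=P_z-P$. The average of $\Delta_z$ over $z\in\Omega$ is zero.

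At a histogram $X$, the density of $P_z$ relative to $P$ is $|\Omega|X_z/(m+1)$. Its variance under $P$ is at most $|\Omega|/(m+1)$, so $\|\Delta_z\|_1\le1/(2c)$.

The law that we want to bound is the expected convolution
\[
\E\big[(P+\Delta_{z_1})*\dots*(P+\Delta_{z_c})\big].
\]
Expand the product. The term with no factor $\Delta$ is the target distribution. Terms with between $1$ and $\kappa$ such factors have expectation zero, by independence. The $\ell_1$ norm is submultiplicative under convolution, so the remaining terms have total norm at most $\sum_{j>\kappa}\binom cj(2c)^{-j}\le2^{-\kappa}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:layout}]
Start with one \emph{base} cell for each monomial of $\calP$, standing for the functional that extracts its coefficient. These functionals form a basis of $\calP^*$. Every further cell $u$ will be defined by a relation $\phi_u=\sum_vc_{uv}\phi_v$ over at most $\max\{q,h\}$ earlier cells. Put $\chi_u=e_u-\sum_vc_{uv}e_v$, and put $\chi_u=0$ for base cells.

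Each $\chi_u$ lies in $\ker\Phi$. From any kernel vector we can subtract multiples of the $\chi_u$, last cell first, until it is supported on base cells. It is then zero. So the $\chi_u$ span the kernel.

The cells are built by the standard coordinate-by-coordinate evaluation of a tensor product. Suppose that an array indexed by $I^j$ has entries that are zero or are functionals of existing cells. Let $\Lambda_1,\dots,\Lambda_j\in\F^{I'\times I}$, with $|I|\le|I'|$. Applying $\Lambda_1\otimes\dots\otimes\Lambda_j$ one factor at a time creates at most $j|I'|^j$ cells, each a combination of at most $|I|$ earlier ones.

We do this twice for each $\iota\in\calJ$. First apply the matrices
\[
\Lambda_l(p,a)=\binom a{\iota_l}p^{\,a-\iota_l},\qquad p\in\F_q,\ 0\le a<q,
\]
with entry zero when $a<\iota_l$, to the array of coefficient functionals. This produces all $\partial_{\iota,p}$ using $rq^r$ cells. Then place these on the grid $Q^b$, and apply Lagrange extension from $Q$ to $\F$ in each coordinate. This produces all $E_\iota(z)$ using at most $b|\F|^b$ cells.
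\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
We treat the three claims separately.

\mypar{Utility guarantee} By~\eqref{eq:outer} and~\eqref{eq:inner}, the writes in line~4 decode to $\beta\,\ev_{o_a}$. Chaff and masks decode to zero.

\mypar{Communication} The parameters $K,s,q,b$ are constants. We have $h=O(n^{1/b})$ and $|\F|\le qc$, so $|\F|^b=O(\kappa^bn)$ and $|U|\le n|\calJ|\poly(\kappa,\log n)$. Up to factors of $\poly(\kappa,\log n)$, a respondent makes $|\calJ|h$ writes in line~4, $|\calJ|h^3$ in line~5, and $|\calJ|h$ in line~7. Some $d=O(\kappa+\log n)$ therefore makes the error in Lemma~\ref{lem:values} at most $2^{-\kappa}$. Each write sends at most $Kd$ messages of $O(\log|U|+\log|\F|)$ bits. The bound on $|\calJ|$ now gives the claimed cost.

\mypar{Privacy guarantee} Call $C_j$ \emph{touched} if it intersects $T$. Let $\Pi$ consist of the following information about the honest writes:
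\begin{itemize}
\item the cells that each respondent chooses to mask;
\item the sender and cell of each write in lines 4--5 through a touched committee;
\item for each untouched committee, the number of writes in lines 4--5 to each cell.
\end{itemize}
The exposed pattern is a function of $\Pi$. We show that the view is nearly determined by $\Pi$ and the honest sum $S_\calH$, and that $\Pi$ is nearly independent of the inputs.

The honest respondents choose at least $|U|(\kappa+\ln|U|)$ cells to mask. Except with probability $e^{-\kappa}$, they choose every cell. Assume that they do, and condition on all curves and all choices of cells. Every cell then receives a write through $[K]$, and no committee is contained in $T$. So Lemma~\ref{lem:values} applies for every value of the masking coefficients. Over those coefficients, the sum of the masks is uniform on $\ker\Phi$, by Lemma~\ref{lem:layout}. The honest table is thus uniform on $\Phi^{-1}(S_\calH)$. Consequently, up to distance $e^{-\kappa}+2^{-\kappa}$, the view can be sampled from $(\Pi,S_\calH)$ alone.

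To analyze $\Pi$, condition on all points $p_j$ of all respondents. Fix an untouched committee, an index $\iota$ and an honest respondent. Its $c$ points $\psi(\mu_l)$ enter $\Pi$ only through a histogram on $\F^b$. That histogram also contains at least $4c^3|\F|^b$ honest chaff points, which appear nowhere else in $\Pi$. By Lemma~\ref{lem:addresses}, replacing the $c$ points by independent uniform ones changes $\Pi$ by at most $2^{-\kappa}$. Make all of the at most $ns|\calJ|$ such replacements, one after another.

After the replacements, $\Pi$ depends on a respondent's input only through its points $p_j$ for touched committees. There are at most $\tau$ of these, so they are independent and uniform whatever the input. The total distance is at most $(2+ns|\calJ|)2^{-\kappa}=O(n^22^{-\kappa})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:combiner}]
Take $b=\lceil3/\eta\rceil$. Respondent $i$ draws a uniform bucket $a_i\in[n]$ and a uniform $\kappa$-bit tag. It reads the string consisting of a one, its input and its tag as a nonzero element $z_i$ of the field of size $2^{1+L+\kappa}$. It then expresses
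\[
(z_i,z_i^2,\dots,z_i^{2\kappa})
\]
as $M=2\kappa(1+L+\kappa)$ bits, using a fixed basis over $\F_2$. The respondents run $M$ independent copies of Algorithm~\ref{alg:address}, one for each bit, with addresses $a_i$. Each message carries the index of its copy.

The analyzer learns the first $2\kappa$ power sums of the elements in each bucket. Except with probability $(n^2+n)2^{-\kappa}$, all tags are distinct and no bucket has more than $\kappa$ members. Any $2\kappa$ vectors $(z,\dots,z^{2\kappa})$ with distinct nonzero $z$ are linearly independent. The power sums therefore determine the contents of each bucket, and hence the multiset of inputs.

For privacy, condition on the tags and buckets and apply Theorem~\ref{thm:sparse} to each copy. The view is within $O(Mn^22^{-\kappa})$ of a distribution determined by the honest sparse sums. Tags and buckets are independent and identically distributed, so the joint law of these sums depends only on the honest multiset. Some $\kappa=O(\sigma+\log(nL))$ makes both errors at most $2^{-\sigma}$, and the cost is as claimed.
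\end{proof}

\subsection{Missing Details from Section~\ref{sec:threshold}}
\label{app:threshold}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Suppose that $\calT$ is covering. For the first task, Proposition~\ref{prop:exact} gives cost $\Omega(n)$. For the upper bound, compute a sparse sum by writing all $n$ coordinates of $\beta_ie_{a_i}$ through $[K]$, over $\F_2$. The exposed pattern is fixed, so by Lemma~\ref{lem:values} the view can be simulated from the sum. The reduction in the proof of Theorem~\ref{thm:combiner} then gives cost $n\,\polylog(n)$. For the second task, Theorems~\ref{thm:lower} and~\ref{thm:blocks} give the two bounds, since $n\ge401k\alpha^2$ holds for large $n$.

Suppose that $\calT$ is not covering. It then has a committee system, and Theorem~\ref{thm:combiner} with $\eta<1-\theta$ solves the first task.

For the second task we use the attribute-fragmented one-hot protocol of~\cite{mixnets,esa}. Each respondent flips each bit of $e_{x_i}$ with probability $f=C\ln n/n$, for a large constant $C$, and sends the positions of the ones as separate messages. The debiased counts have RMSE $O(\sqrt{\log n})$.

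Replacing one input affects two coordinates. In each of them, at least $(n-1)/2$ other respondents have the same true bit, and their flips contribute independent binomial noise. By Lemma~\ref{lem:binomial}, the multiset of messages is $(1,n^{-3})$-private.

For a suitable $m=O(\log n)$, no respondent has more than $m$ messages, except with probability $n^{-4}$. Truncate each list to $m$ messages and pad it with blanks; the total number of blanks is determined by the other messages. Send all $mn$ messages through the combiner with error $n^{-4}$, and clip the estimates to $[0,n]$. For large $n$ the result is $(1,n^{-2})$-private under $\calT$. The rare failures add $o(1)$ to the mean squared error of each count. The cost is $m(mn)^{\theta+\eta}\polylog(n)=n^{1-\Omega(1)}$.
\end{proof}

\end{document}
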